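# The Dynamics of Sharpness-Aware Minimization with Momentum: Bouncing Across Any Ravine and Drifting Towards Sharp Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Without momentum, Sharpness-Aware Minimization (SAM) oscillates along the top eigenvector of the Hessian and thereby descends the top eigenvalue. SAM is normally run with momentum, and we show that this changes what it minimizes. For almost every convex quadratic and stable step size, once the momentum $\beta$ is large enough, *every* eigenvector carries an attracting cycle. Random initialization reaches each of these cycles with a probability that does not vanish with SAM's radius. The top eigenvalue can exceed the selected one by a factor of order $(1-\beta)^{-1/2}$, and by no more.

Along a manifold of minima, SAM then follows the gradient flow of the selected eigenvalue, and it can end at the sharpest minimum. For every $\beta>0$ and small step size, if the nonzero eigenvalues lie within an explicit factor of one another ($1.41$ for $\beta=0.9$) and SAM is switched on late in training, it almost surely descends the *smallest* of them. Keeping SAM's correction out of the momentum buffer restores the top eigenvalue at every stable step size.

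## 1 Introduction

An overparameterized loss has many minimizers, and the optimizer decides which one is returned. SAM (Foret et al., 2021) was designed to choose wide ones. Bartlett, Long and Bousquet (2023) explained how it does so. On a convex quadratic, SAM converges to a two-cycle along the direction of greatest curvature. On a general loss, a step from that cycle includes a gradient step on the largest Hessian eigenvalue. Wen, Ma and Li (2022) showed that the iterates track the corresponding gradient flow on the manifold of minimizers.

Both analyses omit momentum. Bartlett et al. asked what its effect is, and whether methods like SAM can target other measures of width. We study SAM with heavy-ball momentum $\beta\in(0,1)$, step size $\eta$ and radius $\rho$:
$$
u_t=w_t+\rho\frac{\nabla\ell(w_t)}{\|\nabla\ell(w_t)\|},\qquad m_{t+1}=\beta m_t+\nabla\ell(u_t),\qquad w_{t+1}=w_t-\eta m_{t+1}.\tag{1}
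$$
We set $u_t=w_t$ if the gradient vanishes. One might expect momentum only to replace $\eta$ by $\eta/(1-\beta)$, at least for small $\eta$. Instead, it changes which eigenvalue is minimized.

Here is the mechanism. Normalization raises the effective step size as the gradient shrinks, until an oscillation sustains itself. A two-cycle sits at the edge of the stability interval, so any sharper direction is unstable and takes over. Momentum allows slower cycles. These sit inside the stability interval and leave room for sharper directions to remain stable.

We also analyze a variant with the same cost, due to Yue et al. (2023), in which SAM's correction bypasses the buffer:
$$
m_{t+1}=\beta m_t+\nabla\ell(w_t),\qquad w_{t+1}=w_t-\eta m_{t+1}-\frac{\eta}{1-\beta}\bigl(\nabla\ell(u_t)-\nabla\ell(w_t)\bigr).\tag{2}
$$
At $\rho=0$, both updates are the heavy-ball method.

Sections 3 and 4 treat quadratic losses. We show that (1) can lock onto any eigenvector, and we determine how far below the top its eigenvalue can be. We also show that (2) finds the top eigenvector from almost every initial state.

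Section 5 gives end-to-end results for smooth losses. From a random initialization, (1) can descend any Hessian eigenvalue (Theorem 8). When it is started late near well-conditioned minima, it descends the smallest nonzero eigenvalue with probability one (Theorem 9). After one small random perturbation, (2) descends the largest (Theorem 10). Section 6 gives examples and Section 7 lists open problems.

## 2 Additional Related Work

Dai et al. (2023), Si and Yun (2023), and Long and Bartlett (2024) study the role of normalization in SAM, its convergence, and its edge of stability. Kim et al. (2023) consider how momentum helps SAM escape saddle points. Switching SAM on late in training was studied by Andriushchenko and Flammarion (2022) and Zhou et al. (2025). Yue et al. (2023) found experimentally that decoupling the correction usually helps. Their convergence analysis has no momentum.

For SGD, Ghosh et al. (2023) show that momentum rescales an implicit regularizer, and Wang et al. (2024) show that it leaves the limiting dynamics at small step sizes unchanged. Cohen et al. (2024) and Regis and Chewi (2026) give continuous-time models of oscillation at the edge of stability, the latter with momentum. We know of no earlier result in which momentum makes SAM descend a non-leading eigenvalue.

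Several of our tools have precedents. Lessard et al. (2016) and Goujaud et al. (2023) showed that heavy ball can cycle on convex functions. At $\beta=1$, the scalar recurrence (4) below is a piecewise rotation. Goetz and Quas (2009) constructed large periodic orbits of such maps by shadowing rational rotations. Lemma 6 uses that idea and adds stability in the other coordinates. The proof of Theorem 4 uses a multiplier inequality in the style of Zames and Falb (1968) and the saddle-avoidance argument of Lee et al. (2016). We follow Li et al. (2022), Arora et al. (2022) and Wen et al. (2022) in tracking a projection of the iterates onto the manifold of minimizers.

## 3 Quadratic Loss: Bouncing Across Any Ravine

Let $\ell(w)=\frac12w^\top\Lambda w$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1>\dots>\lambda_d>0$. We assume $\eta\lambda_1<2(1+\beta)$, which is the stability condition for heavy ball. Write
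$$\gamma=1-\beta,\qquad k_j=1+\beta-\eta\lambda_j .$$

A *state* is a pair $(w,m)$. A *cycle along $e_i$* is a periodic orbit on which every $w_t$ is a nonzero multiple of $e_i$. It is *attracting* if the Jacobian over one period has spectral radius less than one. Its *basin* is then the open set of states whose orbits converge to it and never have $w_t=0$.

We call the parameters *nonresonant* if $k_j=2\sqrt\beta\cos\omega_j$ for angles $\omega_j\in(0,\pi)$ such that $\omega_1,\dots,\omega_d,\pi$ are linearly independent over $\mathbb Q$. For $\beta=0.9$, this holds for almost every spectrum with all $\eta\lambda_j\in[0.003,3.79]$.

**Theorem 1.** *There is a set $G\subset(0,4)^d$ of full measure with the following property. If $(\eta\lambda_1,\dots,\eta\lambda_d)\in G$, there is a $\beta_0<1$ such that, for every $\beta\in(\beta_0,1)$ and every $i$, update (1) has an attracting cycle along $e_i$.*

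*For all but countably many of these $\beta$, the parameters are nonresonant. At nonresonant parameters, every attracting cycle has a constant $p_0>0$ such that, for all $\sigma\ge\rho>0$, the orbit from $w_0\sim\mathcal N(0,\sigma^2I)$ and $m_0=0$ converges to that cycle with probability at least $p_0$.*

For eigenvalues near the top, any positive momentum suffices. Put
$$\theta=\frac{2\beta}{1+\beta^2}.$$

**Theorem 2.** *If $\eta\lambda_i<2\beta$, update (1) has a cycle of period four along $e_i$. Suppose that*
$$\lambda_j^2/\lambda_i^2\in(0,\theta)\cup(1,1+\theta)\quad\text{for all }j\ne i.\tag{3}$$
*Then, for all sufficiently small $\eta$, the cycle is attracting and its basin contains the states $\pm\rho\lambda_i(-\eta e_i,e_i)$. If some ratio lies outside the closure of the set in (3), the cycle is not attracting for small $\eta$.*

The two states in Theorem 2 result from one SAM step taken from rest at an infinitesimal displacement along $\pm e_i$. For $\beta=0.9$, condition (3) allows $\lambda_j$ to be as large as $1.41\lambda_i$.

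The next theorem says how much curvature such cycles can miss.

**Theorem 3.** *If (1) has an attracting cycle along $e_i$, then*
$$\frac{\lambda_1}{\lambda_i}\le\frac2\beta\Bigl(1+\frac1{\sqrt{1-\beta}}\Bigr).$$
*Conversely, as $\beta\to1$, there are instances with $d=2$, an attracting cycle along $e_2$, and $\lambda_1/\lambda_2\ge(\frac12-o(1))/\sqrt{1-\beta}$.*

Decoupling removes all the competing attractors.

**Theorem 4.** *For every $\beta\in(0,1)$ and $\eta<2(1+\beta)/\lambda_1$, update (2) has the attracting cycle*
$$w_t=\pm(-1)^t\,\frac{1+\beta}{1-\beta}\cdot\frac{\eta\rho\lambda_1}{2(1+\beta)-\eta\lambda_1}\,e_1,$$
*and its basin contains almost every state $(w_0,m_0)$.*

## 4 Proofs of Theorems 1–4

Dividing the state by $\rho$ reduces both updates to $\rho=1$, which we assume in this section. We write $\mathrm i=\sqrt{-1}$.

### 4.1 Cycles along an axis

**Lemma 5.** *The cycles of (1) along $e_i$ are the sequences $w_t=\eta\lambda_i\xi_te_i$, where $\xi$ is periodic, nowhere zero, and satisfies*
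$$\xi_{t+1}=k_i\xi_t-\beta\xi_{t-1}-\operatorname{sign}\xi_t.\tag{4}$$
*Suppose $|\xi_t|$ has period $q$, and let $M_j$ be the $q$-step transition matrix of*
$$y_{t+1}=\Bigl(k_j-\frac{r_j}{|\xi_t|}\Bigr)y_t-\beta y_{t-1},\qquad r_j=\frac{\lambda_j^2}{\lambda_i^2}.\tag{5}$$
*The cycle is attracting if and only if $|\operatorname{tr}M_j|<1+\beta^q$ for all $j\neq i$. Equivalently, all solutions of (5) tend to zero for all $j\ne i$.*

*Proof.* Substituting $\eta m_t=w_{t-1}-w_t$ gives
$$w_{t+1}=\bigl((1+\beta)I-\eta\Lambda\bigr)w_t-\beta w_{t-1}-\eta\Lambda^2w_t/\|\Lambda w_t\|,$$
which reduces to (4) on the $e_i$ axis. There, the derivative of $\Lambda^2w/\|\Lambda w\|$ is $\Lambda(I-e_ie_i^\top)\Lambda/\|\Lambda w\|$. The linearization is therefore stable heavy ball in coordinate $i$, and (5) in each other coordinate. Finally, $\det M_j=\beta^q\in(0,1)$, so the eigenvalues of $M_j$ lie in the open unit disc exactly when $|\operatorname{tr}M_j|<1+\beta^q$. ∎

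### 4.2 A cycle along every eigenvector

We look for a cycle that nearly resonates with coordinate $i$. Its amplitude is large, so it barely perturbs the other coordinates in (5).

**Lemma 6.** *Fix $i$. For all $(\eta\lambda_1,\dots,\eta\lambda_d)$ in an open subset of $(0,4)^d$ of full measure, (1) has an attracting cycle along $e_i$ whenever $\beta$ is close enough to $1$.*

*Proof.* We first work at $\beta=1$, where $k_j=2\cos\omega_j$. Put $\omega=\omega_i$.

For almost every real number, the even-indexed partial quotients of its continued fraction are unbounded, because the Gauss map is mixing. The odd-indexed convergents lie above the number. So, for almost every $\omega$, there is a sequence of coprime pairs $(p,q)$ with $q\to\infty$ such that
$$\nu=\pi p/q,\qquad \Delta=\nu-\omega>0,\qquad \delta=q^2\Delta\to0 .$$
Pass to a subsequence with $\sum\delta^{1/4}<\infty$.

*Existence.* Let $\phi_t=\nu t+\pi/(2q)$ and $s_t=\operatorname{sign}\sin\phi_t$. Modulo $\pi$, any $q$ consecutive values of $\phi_t$ are the odd multiples of $\pi/(2q)$. Hence $|\sin\phi_t|\ge1/q$, and $s_t\cos\phi_t$ has mean zero.

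Consider the sequences with $y_{t+q}=(-1)^py_t$, under the mean-square norm. They have the orthonormal basis $e^{\mathrm i\nu't}$, where $\nu'\in\nu+\frac{2\pi}q\mathbb Z$ modulo $2\pi$. This grid contains $-\nu$. The projection of $s$ on the frequencies $\pm\nu$ is $A\sin\phi_t$, where $A$ is twice the mean of $|\sin\phi_t|$. In particular, $A\ge1$.

We solve the linear equation $2\cos\omega\,\xi_t-\xi_{t+1}-\xi_{t-1}=s_t$ in this space. Its operator has eigenvalues $2\cos\omega-2\cos\nu'$. At $\nu'=\pm\nu$ the eigenvalue lies in $(0,2\Delta]$. For each $n\ge1$, at most four grid points are at distance $2\pi n/q$ from $\{\pm\nu\}$. Their eigenvalues have modulus at least $c_\omega n/q$, with $c_\omega>0$. By Cauchy–Schwarz and Parseval's identity,
$$\xi_t=A'\sin\phi_t+O(q),\qquad A'\ge\frac1{2\Delta}.$$
The first term has modulus at least $q/(2\delta)$. For small $\delta$, it follows that $\operatorname{sign}\xi_t=s_t$ and $|\xi_t|\ge q/(4\delta)$. Thus $\xi$ solves (4), and
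$$\sum_{t=1}^q\frac1{|\xi_t|}\le4\delta .$$

*Stability.* Fix $j\ne i$. In a basis depending only on $\omega_j$, each step of (5) is a rotation by $\omega_j$ plus a matrix of norm $O(1/|\xi_t|)$. Therefore
$$\operatorname{tr}M_j=2\cos q\omega_j+O(\delta).$$
The set of $\omega_j$ with $|\cos q\omega_j|>1-\sqrt\delta$ has measure $O(\delta^{1/4})$. By Borel–Cantelli, for almost every $(\omega_j)_{j\ne i}$, all late members of our sequence satisfy $|\operatorname{tr}M_j|<2$ for every $j\ne i$.

The cycle solves an invertible linear system, and the conditions on its signs and traces are strict inequalities. They therefore persist under small changes of $\eta\Lambda$ and $\beta$. The set of spectra that admit such a cycle is thus open, and it has full measure by Fubini's theorem. Lemma 5 completes the proof. ∎

### 4.3 Reaching a cycle from far away

Write (1) as $X\mapsto T(X)=LX+b(X)$, where $L$ is the linear heavy-ball map. The term $b$ is bounded, and its derivative is $O(1/\|w\|)$. Since $L$ is stable, there is a $C_0$ such that
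$$\|T^n(X)-L^nX\|\le C_0\quad\text{for all }n\text{ and }X.\tag{6}$$
The next lemma shows that every basin contains balls large enough to absorb this error.

**Lemma 7.** *Suppose the parameters are nonresonant, and let $\mathcal B$ be the basin of an attracting cycle. For every $R$, there are a state $Y$, a closed ball $V\subset\mathbb R^d$ of positive radius, and an integer $N$ such that:*

1. *The closed ball of radius $R$ about $Y$ lies in $\mathcal B$.*
2. *Any $N$ consecutive nonnegative integers include an $n$ such that $\|L^n(\beta^{-n/2}y,0)-Y\|\le1$ for all $y\in V$.*

*Both statements hold, with the same $Y,V,N$, for all spectra sufficiently close to $\Lambda$.*

*Proof.* In suitable coordinates on the $j$th plane $(w_j,m_j)$, the map $L$ is $\sqrt\beta$ times a rotation by $\omega_j$. Since $R$ is arbitrary, we may prove part 1 in the Euclidean norm $|\cdot|$ of these coordinates.

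The map $T$ is the composition of $(w,m)\mapsto(w,\beta m+\nabla\ell(u))$, where $u$ depends only on $w$, and a linear shear. So $T$ is a bijection that multiplies Lebesgue measure by $\beta^d$.

Fix a ball $B\subset\mathcal B$. For $X\in B$, write $X_{-n}=T^{-n}(X)=(w_{-n},m_{-n})$. Since $b$ is bounded, $|X_{-n}|\le C\beta^{-n/2}$. Hence
$$\operatorname{vol}\{X\in B:\|w_{-n}\|\le n\}\le\beta^{dn}\cdot C'n^d\beta^{-dn/2},$$
which is summable. Each set $\{X:w_{-n}=0\}$ is null. By Borel–Cantelli, some $X\in B$ has $w_{-n}\ne0$ for all $n$ and $\|w_{-n}\|\to\infty$. Its whole backward orbit lies in $\mathcal B$.

For all $n$ beyond some $n_0$, the map $T$ is $\beta^{1/4}$-Lipschitz on the ball of radius $R$ about $X_{-n}$. Thus $T^{n-n_0}$ takes this ball into the ball of radius $\beta^{(n-n_0)/4}R$ about $X_{-n_0}$, without meeting $\{w=0\}$. For large $n$, the latter ball lies in the open set $\mathcal B$. Part 1 follows with $Y=X_{-n}$.

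For part 2, write $\beta^{-n/2}L^n=\mathcal R(n\omega)$, where $\omega=(\omega_1,\dots,\omega_d)$ and $\mathcal R(\alpha)$ rotates the $j$th plane by $\alpha_j$. We have $Y=\mathcal R(\alpha)(\bar y,0)$ for some $\alpha$ and $\bar y$. Let $V$ be a small ball about $\bar y$. It then suffices that $n\omega$ be within some $\epsilon>0$ of $\alpha$ on the torus. By Kronecker's theorem, the first $N$ multiples of $\omega$ are $\epsilon/2$-dense for some $N$. By translation, so are any $N$ consecutive multiples.

For nearby spectra, the first $N$ multiples remain $\epsilon$-dense, and $\mathcal R$ changes continuously. So part 2 persists. An attracting cycle continues smoothly with the spectrum, and membership in its basin is an open condition on the spectrum and the state jointly. Part 1 therefore persists by compactness. ∎

### 4.4 Putting it together

*Proof of Theorem 1.* Let $G$ consist of the spectra that satisfy Lemma 6 for every $i$ and are nonresonant at $\beta=1$. It has full measure. The angles $\omega_j$ are analytic in $\beta$ near $1$. Each nontrivial integer relation among them and $\pi$ fails at $\beta=1$, so it holds for only countably many $\beta$.

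For the last assertion, apply Lemma 7 with $R=C_0+1$. Given $\sigma\ge1$, choose $n$ as in part 2 with $\beta^{-n/2}/\sigma\in[1,\beta^{-N/2}]$. The event $w_0\in\beta^{-n/2}V$ has probability bounded below independently of $\sigma$. On this event, (6) gives $T^n(w_0,0)\in\mathcal B$. ∎

### 4.5 The four-cycle

*Proof of Theorem 2.* Let $k=k_i$. For $a,b>0$, the sequence $a,b,-a,-b,\dots$ solves (4) exactly when $ka-\gamma b=kb+\gamma a=1$. This gives
$$a=\frac{k+\gamma}{k^2+\gamma^2},\qquad b=\frac{k-\gamma}{k^2+\gamma^2},$$
and both are positive when $\eta\lambda_i<2\beta$. With $q=2$, we have $\operatorname{tr}M_j=Z-2\beta$, where $Z=(k_j-r_j/a)(k_j-r_j/b)$. The criterion of Lemma 5 becomes
$$-(1-\beta)^2<Z<(1+\beta)^2.\tag{7}$$

At $\eta=0$, we have $a=1/(1+\beta^2)$ and $b=\beta a$. With $s=(1+\beta^2)r_j$,
$$\beta\bigl(Z-(1+\beta)^2\bigr)=s\bigl(s-(1+\beta)^2\bigr),\qquad\beta\bigl(Z+(1-\beta)^2\bigr)=(s-2\beta)(s-1-\beta^2).$$
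So (7) reduces to (3) at $\eta=0$. Continuity in $\eta$ gives both stability claims.

The state $\lambda_i(-\eta e_i,e_i)$ corresponds to $\xi_0=0$, $\xi_1=-1$. Compare its orbit with the cycle $\bar\xi$, indexed so that $\bar\xi_0=b$ and $\bar\xi_1=-a$. Define
$$f_{t+1}=kf_t-\beta f_{t-1},\qquad f_0=b,\quad f_1=1-a .$$
At $\eta=0$, the characteristic roots are $1$ and $\beta$, and $f_t=b\beta^t$. For small $\eta>0$, the roots $\mu_\pm$ lie in $(0,1)$, and $f_t=A_+\mu_+^t+A_-\mu_-^t$. As $\eta\to0$, we have $A_+\to0$ and $A_-\mu_-\to\beta b$. Hence, for small $\eta$, $|f_t|<b\le|\bar\xi_t|$ for all $t\ge1$.

By induction, $\xi_t=\bar\xi_t-f_t$, and it has the sign of $\bar\xi_t$ for $t\ge1$. Since $f_t\to0$, the state lies in the basin. Its negative does too, by symmetry. ∎

### 4.6 The square-root law

*Proof of Theorem 3.* Let $\kappa=\lambda_1/\lambda_i$, $k=k_i$ and $\epsilon=\eta\lambda_i<4/\kappa$. For the upper bound we may assume $\kappa>4/\beta$, so that $\epsilon<\beta$. We first bound the amplitude $A=\max_t|\xi_t|$.

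Put $Q_t=\xi_t^2-k\xi_t\xi_{t-1}+\beta\xi_{t-1}^2$. From (4),
$$Q_{t+1}=\beta Q_t-k|\xi_t|+2\beta\xi_{t-1}\operatorname{sign}\xi_t+1 .$$
So $E_t=Q_t+2|\xi_{t-1}|$ satisfies $E_{t+1}\le\beta E_t+(\gamma+\epsilon)A+1$. With $g=1+\epsilon A$, periodicity gives $\max_tE_t\le A+g/\gamma$.

Negating $\xi$ if necessary, take $t$ with $\xi_t=A$. The drop $h=A-\xi_{t+1}$ equals $g-\beta(A-\xi_{t-1})$, so $0\le h\le g$. Hence
$$E_{t+1}=2A+\epsilon A^2-(\gamma+\epsilon)Ah+h^2\ge A+(\beta-\epsilon)Ag .$$
Comparing the two bounds gives $A\le1/(\gamma(\beta-\epsilon))$.

If $\kappa^2\ge4A$, the coefficient of $y_t$ in (5) for $j=1$ is always at most $-(1+\beta)$. Then $|y_t|\ge|y_{t-1}|$ implies $|y_{t+1}|\ge|y_t|$, and the cycle is not attracting. Therefore $\kappa^2<4A$, which yields $\beta\kappa^2-4\kappa<4/\gamma$. Solving this quadratic inequality proves the upper bound.

For the converse, first set $\eta=0$ in (4) and (5). Let $n=\lfloor\gamma^{-1/2}\rfloor$ and define
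$$\xi_t=\frac{n/2-t}{\gamma}+\frac{\beta}{\gamma^2}\Bigl(1-\frac{2\beta^t}{1+\beta^n}\Bigr),\qquad0\le t\le n .$$
Since $\xi_n=-\xi_0$, we can extend it by $\xi_{t+n}=-\xi_t$. Then $\xi_t-\beta\xi_{t-1}=n/2-t$ for $0\le t\le n$. So $\xi$ solves (4), provided $\xi_0,\dots,\xi_{n-1}$ are positive. Expanding $\tanh$ to third order gives
$$\xi_0=\frac n{2\gamma}-\frac\beta{\gamma^2}\tanh\Bigl(\frac n2\log\frac1\beta\Bigr)=\Bigl(\frac7{24}+o(1)\Bigr)n,$$
and thus $\xi_{n-1}=(n/2-\xi_0)/\beta>0$. Between these endpoints, the second differences of $\xi$ are $-2\beta^t/(1+\beta^n)=-1+o(1)$. This proves positivity and gives $\max_t\xi_t\ge(\frac18-o(1))n^2$.

On complex sequences with $v_{t+n}=\mathrm i\,v_t$, consider the Hermitian eigenvalue problem
$$(1+\beta)v_t-\sqrt\beta\,(v_{t+1}+v_{t-1})=r\,v_t/|\xi_t| .$$
A test vector supported on one residue class modulo $n$ shows that its largest eigenvalue satisfies
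$$r\ge(1+\beta)\max_t|\xi_t|\ge\bigl(\tfrac14-o(1)\bigr)/\gamma .$$
Take $\lambda_2=1$ and $\lambda_1=\sqrt r$. For the corresponding eigenvector $v$, the sequence $y_t=\beta^{t/2}v_t$ solves (5). The real matrix $M_1$ therefore has eigenvalues $\pm\mathrm i\beta^{n/2}$, and its trace is zero.

The linear part of (4) is invertible on sequences with $\xi_{t+n}=-\xi_t$, because its characteristic roots are $1$ and $\beta$. So the cycle and the criterion of Lemma 5 persist for small $\eta>0$. ∎

### 4.7 The decoupled update

*Proof of Theorem 4.* Put $f_t=\frac\eta\gamma\Lambda^2w_t/\|\Lambda w_t\|$. Update (2) reads
$$m_{t+1}=\beta m_t+\Lambda w_t,\qquad w_{t+1}=w_t-\eta m_{t+1}-f_t .$$
This map is analytic on $\{w\neq0\}$, and its Jacobian determinant tends to $\beta^d$ as $\|w\|\to\infty$. The determinant is therefore nonzero almost everywhere, so preimages of null sets are null. In particular, almost every orbit avoids $w=0$. Every orbit is bounded, since it solves a stable linear system with bounded forcing.

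*Convergence to a two-cycle.* Cauchy–Schwarz gives $\langle f_t+f_{t-1},w_t\rangle\ge0$. We also have
$$w_{t+1}-w_{t-1}=-\eta(m_{t+1}+m_t)-(f_t+f_{t-1}),$$
$$\Lambda w_t=\tfrac\gamma2(m_{t+1}+m_t)+\tfrac{1+\beta}2(m_{t+1}-m_t).$$
Take the inner product of the first identity with $w_t$ and use the second. The quantity
$$E_t=\langle w_t,w_{t-1}\rangle+\tfrac{\eta(1+\beta)}2\,m_t^\top\Lambda^{-1}m_t$$
then satisfies
$$E_{t+1}-E_t\le-\tfrac{\eta\gamma}2\,(m_{t+1}+m_t)^\top\Lambda^{-1}(m_{t+1}+m_t).$$
Since $E_t$ is bounded, $m_{t+1}+m_t\to0$. It follows that $\Lambda w_t=(1+\beta)m_{t+1}+o(1)$ and $w_{t+1}+w_t\to0$. Hence
$$f_{t,j}=h_jw_{t,j}+o(1),\qquad h_j=2-\frac{\eta\lambda_j}{1+\beta}\in(0,2).$$

Because $\|f_t\|\ge\eta\lambda_d/\gamma$, every limit point $w$ of $(-1)^tw_t$ is nonzero. It satisfies $\gamma\|\Lambda w\|=\eta\lambda_j^2/h_j$ whenever $w_j\ne0$. The numbers $\lambda_j^2/h_j$ are distinct, so $w=\pm\eta\lambda_ie_i/(\gamma h_i)$ for some $i$. The bounded sequence $(-1)^tw_t$ thus has finitely many limit points and vanishing increments. It converges, and so the orbit converges to a two-cycle along some $e_i$.

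*Selection of $e_1$.* At this cycle, the linearization in the $j$th plane has characteristic polynomial
$$\chi(\mu)=(\mu-1+g)(\mu-\beta)+\eta\lambda_j\mu,$$
where $g=h_i\lambda_j^2/\lambda_i^2$ for $j\ne i$ and $g=0$ for $j=i$. We have
$$\chi(1)>0,\qquad\chi(0)=\beta(1-g),\qquad\chi(-1)=(1+\beta)(h_j-g).$$
If $j\ge i$, then $0\le g<h_j<2$, and both roots lie in the open unit disc. If $j<i$, then $g>h_j$, and one root is less than $-1$. So the cycle along $e_1$ is attracting, and each of the others has an expanding direction.

Consider two orbits that stay close to one of these other cycles, in the same phase. The expanding component of their difference cannot dominate, since the difference would then grow geometrically. The starting points of such orbits therefore lie on a Lipschitz graph of positive codimension, as in the center-stable manifold theorem (Hirsch et al., 1977). These graphs and all their preimages are null. ∎

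## 5 Drifting Towards Other Minima

Now let $\ell:\mathbb R^D\to\mathbb R$ be smooth. Let $\Gamma$ be a smooth embedded submanifold of codimension $d$, not necessarily closed, on which $\nabla\ell=0$. We assume that for $x\in\Gamma$ the Hessian $H_x$ has nonzero eigenvalues $\lambda_1(x)>\dots>\lambda_d(x)>0$. We restrict $\Gamma$ to the part where $\eta\lambda_1<2(1+\beta)$.

Write $e_j(x)$ for unit eigenvectors, chosen smoothly near the path under consideration. Let $P_x$ be the orthogonal projection onto the tangent space $T_x\Gamma=\ker H_x$. The *model at $x$* is the quadratic problem with $\Lambda=\mathrm{diag}(\lambda_j(x))$ and $\rho=1$.

Suppose the model has an attracting cycle $\bar w_0(x),\dots,\bar w_{q-1}(x)$ along $e_i$ that depends smoothly on $x$. Let $\Psi_s$ be the flow on $\Gamma$ of
$$\dot x=-c(x)\,\nabla_\Gamma\lambda_i(x),\qquad c(x)=\frac{\eta}{2(1-\beta)}\cdot\frac1q\sum_{n=0}^{q-1}\bigl(1+\|\bar w_n(x)\|\bigr)^2.\tag{8}$$
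Up to a change of time, this is the gradient flow of $\lambda_i$. For $\beta=0$ and the two-cycle, $c$ is the coefficient found by Bartlett et al. (2023).

**Theorem 8.** *Suppose the model at $x^*\in\Gamma$ is nonresonant and has an attracting cycle of (1) along $e_i$. Let $m_0=0$, and let $w_0$ have a density that is bounded below by a positive constant near $x^*$. There are $p_0,C,S>0$ such that, for all small $\rho$, with probability at least $p_0$ there is an $x\in\Gamma$ for which the iterates of (1) satisfy*
$$\|w_t-\Psi_{\rho^2t}(x)\|\le C\rho\qquad\text{for }C\log(1/\rho)\le t\le S/\rho^2 .$$
*If $x^*$ is a nondegenerate local minimizer of $\lambda_i$ on $\Gamma$, then $\limsup_t\|w_t-x^*\|\le C\rho$ on the same event.*

By Theorem 1, the hypothesis holds for every $i$ at once if $(\eta\lambda_j(x^*))_j\in G$ and $\beta$ is close to $1$, outside a countable set. For a late start, we can identify the outcome with probability one.

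**Theorem 9.** *Fix $\beta\in(0,1)$. Let $U$ be open and relatively compact in $\Gamma$, with $\lambda_1^2<(1+\theta)\lambda_d^2$ on its closure. For all small $\eta$, the following holds for almost every state $(w_0,m_0)$ from which heavy ball converges to a point $x\in U$.*

*Let $\Psi$ be the flow (8) for the four-cycle along $e_d$, and suppose $\Psi_s(x)\in U$ for $0\le s\le S$. Run heavy ball for $\tau$ steps and (1) afterwards. There is a $C$ such that, for all small $\rho$ and then all large $\tau$,*
$$\|w_{\tau+t}-\Psi_{\rho^2t}(x)\|\le C\rho\qquad\text{for }0\le t\le S/\rho^2 .$$
*If the flow stays in $U$ and converges to a nondegenerate local minimizer $x^*\in U$ of $\lambda_d$, then also $\limsup_t\|w_t-x^*\|\le C\rho$.*

**Theorem 10.** *Suppose heavy ball converges from $(w_0,m_0)$ to $x\in\Gamma$. Let $\Psi$ be the flow (8) for the cycle of Theorem 4, so that $i=1$, and suppose $\Psi_s(x)$ exists for $0\le s\le S$. Run (2), and at time $t_0=\lceil\log^2\rho\rceil$ add $\rho\zeta$ to the state, where $\zeta\sim\mathcal N(0,I_{2D})$. Then, as $\rho\to0$,*
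$$\max_{t_0\le t\le S/\rho^2}\|w_t-\Psi_{\rho^2t}(x)\|\to0\quad\text{in probability.}$$

### 5.1 Following a cycle along the manifold

For a state $(w,m)$, put $z=w-\eta\beta m/\gamma$. Both updates satisfy
$$z_{t+1}=z_t-\frac\eta\gamma\nabla\ell(u_t).\tag{9}$$
Let $N_x=\{(w,m):P_xz=0\}$, and let $\pi_x(w,m)=(w-P_xz,m)$, a projection onto $N_x$. For $Y=(w,m)\in\mathbb R^{2D}$, let $Y^\perp\in\mathbb R^{2d}$ list the coordinates of $w$ and $m$ along the $e_j(x)$.

**Lemma 11.** *Consider either update, and a smooth family of attracting cycles along $e_i$ over an open set $U\subset\Gamma$. Let $K$ be a compact set of pairs $(x,Y)$ such that $Y^\perp$ is in the basin at $x$ and $\Psi_s(x)\in U$ for $0\le s\le S$. There is a $C$ such that, for small $\rho$ and all $(x,Y)\in K$, the orbit from $(x,0)+\rho Y$ satisfies*
$$\|w_t-\Psi_{\rho^2t}(x)\|\le C\rho\qquad\text{for }0\le t\le S/\rho^2 .$$
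*If $\Psi_S(x)$ is sufficiently close to a nondegenerate local minimizer $x^*\in U$ of $\lambda_i$, then $\limsup_t\|w_t-x^*\|\le C\rho$.*

*Proof.* Let $T_x$ be the update with radius $1$ for the loss $\frac12w^\top H_xw$ on $\mathbb R^D$. It acts on $Y^\perp$ as the model does, multiplies $P_xm$ by $\beta$, and conserves $P_xz$. Let $\bar Y(x)\in N_x$ be the initial state of the cycle.

Taylor's theorem gives $\nabla\ell(x+\rho v)=\rho H_xv+O(\rho^2)$ for bounded $v$. As long as the model gradients stay away from zero, a bounded number $n$ of true steps therefore sends
$$(x,0)+\rho Y\quad\text{to}\quad(x,0)+\rho\,T_x^n(Y)+O(\rho^2).\tag{10}$$

Let $\Phi$ be the nearest-point projection onto $\Gamma$. Within $O(\rho)$ of $x$, its derivative is $P_x+O(\rho)$. Define
$$x_t=\Phi(z_t),\qquad E_t=\rho^{-1}(w_t-x_t,\,m_t)-\bar Y(x_t)\in N_{x_t}.$$

*Entry.* For bounded $n$, (10) gives $x_n=x+O(\rho)$ and $E_n=\pi_xT_x^n(Y)-\bar Y(x)+O(\rho)$. By compactness of $K$, the error $E_n$ falls below any prescribed constant at some uniformly bounded time, once $\rho$ is small.

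*Stability.* Consider one period from a time $t$ at which $E_t$ is small, and now write $x=x_t$. Since $P_xH_x=0$, (9) gives $P_x(z_{t+q}-z_t)=O(\rho^2)$. Hence $x_{t+q}=x+O(\rho^2)$. By (10),
$$E_{t+q}=M_xE_t+O(\|E_t\|^2+\rho),\qquad M_x=DT_x^q(\bar Y(x))\,\pi_x .$$
The matrix $M_x$ has spectral radius less than one. It contracts the norm $|E|_x^2=\sum_{n\ge0}\|M_x^nE\|^2$, uniformly on compact subsets of $U$. This norm is continuous in $x$, so passing from $x_t$ to $x_{t+q}$ changes it by a factor $1+o(1)$.

Consequently, while $x_t$ remains in a compact subset of $U$, the error after $n$ periods is $O(\mu^n+\rho)$ for some fixed $\mu<1$.

*Drift.* Put $\epsilon=\|E_t\|+\rho$. We have $z_{t+q}-z_t=O(\rho\epsilon)$, and hence
$$x_{t+q}-x_t=P_x(z_{t+q}-z_t)+O(\rho^2\epsilon).$$
During the period, $u_{t+n}-x=\pm\rho(1+\|\bar w_n(x)\|)e_i(x)+O(\rho\epsilon)$. Taylor's theorem and the formula for the derivative of a simple eigenvalue give
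$$P_x\nabla\ell(x+v)=\tfrac12P_xD^3\ell(x)[v,v]+O(\|v\|^3),\qquad P_xD^3\ell(x)[e_i,e_i]=\nabla_\Gamma\lambda_i(x).$$
Summing (9) over the period, we obtain
$$x_{t+q}=x_t-q\rho^2c(x_t)\nabla_\Gamma\lambda_i(x_t)+O(\rho^2\epsilon).\tag{11}$$

This is Euler's method for (8), with extra errors whose total over $S/\rho^2$ steps is $O(\rho)$. By Gronwall's inequality, $x_t$ stays within $O(\rho)$ of the flow. In particular, it stays in a fixed compact subset of $U$, which closes the induction. The first claim follows because $w_t-x_t=O(\rho)$.

Near a nondegenerate minimizer $x^*$, (11) implies
$$\|x_{t+q}-x^*\|\le(1-c'\rho^2)\|x_t-x^*\|+O(\rho^2\epsilon)$$
for some $c'>0$. The induction then continues for all time, and the second claim follows. ∎

### 5.2 Early descent

The heavy-ball map $F$ is a diffeomorphism that fixes each point of $\Gamma\times\{0\}$. Its derivative $L_x$ at $(x,0)$ is the identity on $T_x\Gamma\times\{0\}$. On the invariant complement $N_x$, it has spectral radius $\mu(x)<1$. We use the following standard consequences of the stable foliation theorem (Fenichel, 1977; Hirsch et al., 1977).

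- The set $W$ of states $X$ for which $F^t(X)$ converges to a point $(\Pi(X),0)$ of $\Gamma\times\{0\}$ is open.
- The map $\Pi:W\to\Gamma$ is a $C^1$ submersion. Its derivative at $(x,0)$ is $(w,m)\mapsto P_xz$.
- The error $\Delta_t=F^t(X)-(\Pi(X),0)$ decays exponentially, uniformly on compact subsets of $W$. For any $\mu>\mu(x^*)$ and all $X$ near $(x^*,0)$, it satisfies $\|\Delta_t\|\le C\mu^t\|\Delta_0\|$.

**Lemma 12.** *For each compact subset of $W$ there is a $C_1$ such that, for small $\rho$, the orbits of (1) and (2) from any $X$ in that subset stay within $C_1\rho$ of $F^t(X)$ for $t\le\rho^{-1/2}$.*

*Proof.* Let $x=\Pi(X)$, and let $\delta_t$ be the difference between the SAM orbit and the heavy-ball orbit. Put $a_t=\|\Delta_t\|+\|\delta_t\|+\rho$. SAM's correction is
$$\nabla\ell(u_t)-\nabla\ell(w_t)=H_x(u_t-w_t)+O(\rho a_t).$$
Since the range of $H_x$ is normal to $\Gamma$,
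$$\delta_{t+1}=L_x\delta_t+g_t+O\bigl(a_t(\|\delta_t\|+\rho)\bigr),\qquad g_t\in N_x,\quad\|g_t\|=O(\rho).$$
The powers of $L_x$ are bounded, and they are summable on $N_x$. Therefore
$$\|\delta_t\|\le C\rho+C\sum_{s<t}a_s(\|\delta_s\|+\rho).$$
If $t\le\rho^{-1/2}$ and $\|\delta_s\|\le\rho^{1/2}$ for all $s<t$, then $\sum_{s<t}a_s$ is bounded. Gronwall's inequality gives $\|\delta_t\|\le C_1\rho$, which closes the induction. ∎

### 5.3 Proofs of the drift theorems

*Proof of Theorem 8.* Continue the cycle smoothly to a neighborhood of $x^*$. For $w_0$ near $x^*$, let $x=\Pi(w_0,0)$, and let $y\in\mathbb R^d$ list the coordinates of $w_0-x$ along the $e_j(x)$.

The map $w_0\mapsto(x,y)$ is $C^1$, and its derivative at $x^*$ is invertible. So $(x,y)$ has a density bounded below near $(x^*,0)$. The map sends each $x\in\Gamma$ to $(x,0)$, so $\|\Delta_0\|\le C\|y\|$.

Since $\mu(x^*)=\sqrt\beta$, we have $\|\Delta_t\|\le C\beta^{t/3}\|y\|$. Let $L$ be the heavy-ball map of the model at $x$. It satisfies $\|L^t\|\le C\beta^{t/2}$, and $\Delta_{t+1}^\perp=L\Delta_t^\perp+O(\|\Delta_t\|^2)$. Summing gives
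$$\Delta_n^\perp=L^n(y,0)+O(\beta^{n/2}\|y\|^2).\tag{12}$$
The tangential part of $\Delta_n$ is also $O(\beta^{n/2}\|y\|^2)$. Indeed, $P_xm_{t+1}=\beta P_xm_t+O(\|\Delta_t\|^2)$ with $m_0=0$, while $P_x(z_t-x)$ tends to zero with increments $O(\|\Delta_t\|^2)$.

We now choose the constants in order. Take $C_1$ from Lemma 12 for a compact neighborhood of $(x^*,0)$. Apply Lemma 7 at $x^*$ with $R=C_1+2$, obtaining $Y,V,N$. Choose a compact neighborhood $U_0\subset\Gamma$ of $x^*$ on which that lemma's conclusions and (12) hold. Finally, fix a small $r>0$.

For $\rho<r$ and $x\in U_0$, let $n=n(x)$ be the least integer satisfying part 2 of Lemma 7 with $\sigma(x):=\rho\beta^{-n/2}\ge r$. Then $\sigma(x)\le r\beta^{-N/2}$ and $n=O(\log(1/\rho))$. The event
$$x\in U_0,\qquad y\in\sigma(x)V$$
has probability at least a constant times $r^d$, independently of $\rho$.

On this event, $\|\rho^{-1}L^n(y,0)-Y\|\le1$. After division by $\rho$, the error in (12) and the tangential part of $\Delta_n$ are $O(\|y\|^2/\sigma(x))=O(r)$. Both are at most $1$ if $r$ is small. By Lemma 12, SAM's state at time $n$ is thus $(x,0)+\rho Y'$, with $Y'$ bounded and $\|Y'^\perp-Y\|\le R$.

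These pairs $(x,Y')$ lie in a compact set to which Lemma 11 applies, if $U_0$ and $S$ are small. The delay of $n$ steps moves the flow by only $O(\rho^2\log(1/\rho))$. Both claims follow. ∎

*Proof of Theorem 9.* Condition (3) holds with $i=d$ on the compact closure of $U$. The inequalities in the proof of Theorem 2 are strict, so its conclusions hold uniformly there for small $\eta$.

The eigenvalues of $L_x$ on $N_x$ are among $\beta$ and the roots of $\mu^2-k_j\mu+\beta$. For small $\eta$ these roots are real and positive, and the larger root decreases with $\lambda_j$. So the dominant eigenvalue is simple, and the position component of its eigenvector is a nonzero multiple of $e_d(x)$.

The fiber $\Pi^{-1}(x)$ is the stable manifold of $(x,0)$. By the strong stable manifold theorem (Hirsch et al., 1977), orbits in this fiber approach $(x,0)$ tangentially to the dominant eigenvector, except for those on an immersed submanifold of codimension one in the fiber. Since $\Pi$ is a $C^1$ submersion, Fubini's theorem shows that the exceptional states form a null set.

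For every other state, $\nabla\ell(w_\tau)/\|\nabla\ell(w_\tau)\|\to\pm e_d(x)$ and $(w_\tau,m_\tau)\to(x,0)$. For fixed $\rho$ and large $\tau$, the state after the first SAM step is therefore
$$(x,0)\pm\rho\lambda_d\bigl(-\eta e_d(x),e_d(x)\bigr)+O(\rho^2).$$
By Theorem 2, the normal part of the rescaled state lies in a compact subset of the four-cycle's basin. Apply Lemma 11, taking $S$ large for the last claim. ∎

*Proof of Theorem 10.* We have $\Delta_{t_0}=o(\rho)$. By Lemma 12, the state just before the perturbation is $(x,0)+\rho Y_\rho$ with $Y_\rho$ bounded. Every sequence $\rho\to0$ has a subsequence on which $Y_\rho$ converges to some $Y$.

By Theorem 4, $(Y+\zeta)^\perp$ almost surely lies in the open basin of the cycle along $e_1$. Lemma 11 then gives almost sure convergence along the subsequence. This implies convergence in probability. ∎

## 6 Examples

Consider
$$\ell(s,y_1,y_2)=\tfrac12\lambda_1(s)y_1^2+\tfrac12\lambda_2(s)y_2^2,\qquad\lambda_1=1.2+0.1\cos s,\quad\lambda_2=1-0.05\cos s .$$
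The minimizers form the $s$ axis. Both the spectral norm and the trace of the Hessian are largest at $s=0$ and smallest at $s=\pm\pi$. For $\beta=0.9$, we have $\lambda_1^2/\lambda_2^2<1.88<1+\theta$.

By Theorem 9, SAM with momentum, started late near any $s\in(-\pi,\pi)$, almost surely ends within $O(\rho)$ of $s=0$. This is the sharpest minimum by either measure. The flow of Theorem 10 moves in the opposite direction.

The loss in width can be arbitrarily large. Replace $\lambda_1$ by $2+M(1+\cos s)$. For almost every $M>0$ and $\eta<2/(1+M)$, Theorems 1 and 8 apply at $s=0$ for suitable $\beta$ near $1$. From a Gaussian initialization, SAM then ends near a minimum that is $1+M$ times as sharp as the widest one, with probability bounded below as $\rho\to0$.

Neither tiny steps nor extreme momentum are needed for a non-leading cycle. For $\beta=0.9$, $\eta\lambda_1=1.5$ and $\eta\lambda_2=1$, the four-cycle along $e_2$ has $Z\approx2.75$. This lies well inside the interval $(-0.01,3.61)$ required by (7).

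## 7 Conclusions and Open Problems

With momentum, the spectral norm of the Hessian is only one of several quantities that SAM may minimize. Any nonzero eigenvalue can take its place, and the initialization decides which. Removing the correction from the momentum buffer restores the spectral norm without extra gradient evaluations.

Our results concern full-batch training, and the drift theorems fix $\eta$ and $\beta$ and let $\rho\to0$. They leave several questions open.

First, the probability $p_0$ in Theorems 1 and 8 is independent of $\rho$, but we have not quantified it. Our probability-one result requires a late start and a well-conditioned Hessian. How likely is alignment with the top eigenvector for an ill-conditioned problem in high dimension?

Second, Theorem 3 concerns cycles along one eigenvector. Other attractors may involve several directions, and a cycle can lose stability as the drift changes the spectrum. What does SAM minimize then?

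Finally, how much minibatch noise does it take to move SAM between cycles? And which other base optimizers, such as Nesterov's method, share the guarantee of Theorem 4 once the correction is decoupled?
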